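\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Uniform Rates for Brenier Potentials]{A Short Proof of Uniform Convergence Rates for Brenier Potentials under a Cutoff of the Target Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study optimal transport for the squared distance cost from a density on a compact convex set to a target with a finite moment of order $p>n$. Turnquist proved that when the target is cut off at radius $R$, an $L^1$ rate for the Brenier potentials yields an explicit uniform rate. We prove this in a few lines by contracting the domain toward the point at which the error is evaluated. The proof uses no H\"older regularity theorem, extremal function or boundary geometry. It gives an explicit constant and removes several hypotheses. In a separate section, the same contraction replaces the $L^2$ stability theory previously needed to supply the $L^1$ rate. This gives the uniform rate $R^{1-p/n}$, whose exponent is optimal on the cube.
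\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:introduction}

This manuscript concerns the error made in a Brenier potential when a target measure with unbounded support is truncated. We give a short, self-contained proof of the uniform error estimate that is the main theorem of Turnquist~\cite{turnquist}.

\subsection{The Monge Problem and the Cutoff Approximation}

Let $\mu$ be a probability measure with density $f_\mu$ on a compact convex set $\Omega\subset\R^n$, and let $\nu$ be a probability measure on $\R^n$ with finite $p$th moment. The Monge problem asks for the map that pushes $\mu$ forward to $\nu$ with the least mean squared displacement. This map is the gradient of a convex function $\phi$, the Brenier potential. For computation, one replaces $\nu$ by
\begin{equation}
\nu_R(E):=\frac{\nu(E\cap B_R(0))}{\nu(B_R(0))},
\end{equation}
whose potential we call $\phi_R$. Both potentials are normalized to have mean zero.

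The main theorem of~\cite[Section 4.4]{turnquist} assumes that $\Omega$ is a union of closed balls of a fixed radius $\epsilon$, that $0<m\le f_\mu\le M$, and that $p>n$ and $p\ge4$. It states that if $\Vert\phi-\phi_R\Vert_{L^1(\Omega)}\le h(R)$, then for all sufficiently large $R$,
\begin{equation}\label{eq:goal}
\max_{x\in\Omega}|\phi(x)-\phi_R(x)|\le C\,h(R)^{\theta},\qquad \theta=\frac{1-n/p}{1+n/q},\qquad \frac1p+\frac1q=1 .
\end{equation}
Theorem~\ref{thm:main} below gives this estimate with an explicit constant. It does not require the ball condition, the upper bound $M$, the condition $p\ge4$, or that $R$ be large.

\subsection{Discussion on Earlier Proofs}

The proof in~\cite{turnquist} begins by importing the H\"older continuity of the potentials up to the boundary. This is a consequence of the Sobolev--Morrey embedding, see Berman and Berndtsson~\cite{BB} and Delalande and M\'erigot~\cite{DM}. The proof then locates a zero of $\phi-\phi_R$, compares the error with an extremal H\"older profile, and integrates that profile over an intersection of two balls. Rectangles need a second argument.

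As a statement about functions, Inequality~\eqref{eq:goal} is a case of the Gagliardo--Nirenberg inequality, see Nirenberg~\cite{nirenberg}, but quoting that result only moves the work elsewhere. The usual argument for this case has three stages: prove the Morrey embedding on $\Omega$, bound the volume of $\Omega\cap B_r(x)$ from below, and interpolate between the H\"older and $L^1$ norms.

We replace these stages by one average, taken over the contracted domain $x+t(\Omega-x)$. This set lies in $\Omega$, and its volume is exactly $t^n|\Omega|$ wherever $x$ is. Differentiating along a contraction is a classical idea: it is the computation for cubes in the textbook proof of Morrey's inequality, see Brezis~\cite[Theorem 9.12]{brezis}. Our observation is that when it is applied to $\Omega$ itself and stopped at the right $t$, that computation is already the entire proof.

\subsection{Discussion on Stability Bounds}

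To turn Inequality~\eqref{eq:goal} into a rate in $R$, Turnquist takes $h(R)$ from the $L^2$ estimate of Delalande and M\'erigot~\cite{DM}. The resulting uniform error is of order $W_1(\nu,\nu_R)^{\theta/2}$, which is $\mathcal O(R^{-(p-1)\theta/2})$. Sharp integral estimates for potentials have since been obtained for classes of log-concave sources, see Letrouit and Manole~\cite{LM} and Ruan~\cite{ruan}. Theorem~\ref{thm:direct} uses none of these results, and gives $W_1(\nu,\nu_R)^{\theta}$ and $R^{1-p/n}$. For $n=2$ and $p=4$, the rate improves from $R^{-3/10}$ to $R^{-1}$.

Two known ideas enter that second theorem. The first is to bound an integrated Fenchel--Young gap by the distance between the targets, see~\cite{DM}, M\'erigot~\cite{merigot}, Ford~\cite{fordplans}, and Wang and Wang~\cite{WW}. The second is to add subgradient inequalities along a chain of points. It goes back to Rockafellar~\cite[Section 24]{rockafellar}, and Ford~\cite{fordpotentials} uses it to bound the uniform distance between two potentials of a single transport problem. For uniform estimates in the semi-discrete setting, see Bansil and Kitagawa~\cite{BK}. We are not aware of an earlier statement of Theorem~\ref{thm:direct}.

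\subsection{Outline of Manuscript}

Section~\ref{sec:definitions} fixes the setting. Section~\ref{sec:main} contains the complete proof of Inequality~\eqref{eq:goal}. Section~\ref{sec:direct}, which is not needed for that proof, derives rates without an $L^1$ hypothesis. Section~\ref{sec:conclusion} summarizes the results.

\section{Definitions and Background}\label{sec:definitions}

The following assumptions are in force throughout.

\begin{hypothesis}
The set $\Omega\subset\R^n$ is compact and convex, with nonempty interior and diameter $D$. The probability measure $\mu$ on $\Omega$ has a density $f_\mu\ge m>0$. The numbers $p>n$ and $M_p>0$ are fixed, and the target probability measure satisfies $\int|y|^p\,d\nu(y)\le M_p$.
\end{hypothesis}

We allow every $R$ with $\nu(B_R(0))>0$. The measure $\nu_R$ obeys the same moment bound as $\nu$, since discarding the largest values of $|y|^p$ cannot raise its mean. We write
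\begin{equation}
\alpha:=1-\frac np,\qquad \theta:=\frac{\alpha}{n+\alpha},\qquad \kappa:=m|\Omega|,\qquad H:=\frac D\alpha\left(\frac{M_p}{\kappa}\right)^{1/p}.
\end{equation}
Since $n+\alpha=1+n/q$, this $\theta$ is the exponent in Inequality~\eqref{eq:goal}.

From optimal transport, the main proof uses only the defining property of the potential.

\begin{theorem}[Brenier~\cite{brenier}, McCann~\cite{mccann}]
There is a lower semicontinuous convex function $\phi:\R^n\to(-\infty,+\infty]$, finite and differentiable $\mu$-almost everywhere, with $(\nabla\phi)_\#\mu=\nu$.
\end{theorem}

In particular, $\int|\nabla\phi|^p\,d\mu\le M_p$. We also use two elementary facts of convex analysis~\cite[Theorem 10.4 and Corollary 7.5.1]{rockafellar}. Being convex and finite almost everywhere in $\Omega$, the function $\phi$ is finite and locally Lipschitz in the interior. Being also lower semicontinuous, it takes at any $x\in\Omega$ the value of its limit along any segment from an interior point to $x$. A priori this value could be $+\infty$.

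\section{Uniform Convergence Rates from $L^1$ Rates}\label{sec:main}

In this section we prove the main theorem. Fix $x\in\Omega$, possibly on the boundary. Let $Z$ be uniformly distributed in the interior of $\Omega$, and set
\[
Z_t:=x+t(Z-x),\qquad 0\le t\le1 .
\]
For $t>0$, the point $Z_t$ is uniformly distributed on a subset of $\Omega$ of volume $t^n|\Omega|$. Hence every measurable $F\ge0$ satisfies
\begin{equation}\label{eq:contract}
\E F(Z_t)\le\frac1{t^n|\Omega|}\int_\Omega F\le\frac1{\kappa t^n}\int F\,d\mu .
\end{equation}

\begin{lemma}\label{lem:segment}
For $0\le s<t\le1$, we have $\E|\phi(Z_t)-\phi(Z_s)|\le H(t-s)^\alpha$.
\end{lemma}

\begin{proof}
The function $r\mapsto\phi(Z_r)$ is locally Lipschitz on $(0,1]$ and tends to $\phi(x)$ as $r\to0$. By Fubini's theorem, almost surely its derivative is $\nabla\phi(Z_r)\cdot(Z-x)$ for almost every $r$. Jensen's inequality and Inequality~\eqref{eq:contract} with $F=|\nabla\phi|^p$ then give
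\begin{align*}
\E|\phi(Z_t)-\phi(Z_s)|&\le D\int_s^t\E|\nabla\phi(Z_r)|\,dr\le D\int_s^t\left(\frac{M_p}{\kappa r^n}\right)^{1/p}dr\\
&=H(t^\alpha-s^\alpha)\le H(t-s)^\alpha .\qedhere
\end{align*}
\end{proof}

The case $s=0$, $t=1$ shows that every value $\phi(x)$ is finite and lies within $H$ of $\E\phi(Z)$. Writing $\osc$ for the supremum minus the infimum over $\Omega$, we thus have
\begin{equation}\label{eq:osc}
\osc\phi\le2H .
\end{equation}
All of this applies equally to $\phi_R$. From now on the potentials have mean zero, either all with respect to Lebesgue measure on $\Omega$ or all with respect to $\mu$.

\begin{theorem}\label{thm:main}
If $\Vert\phi-\phi_R\Vert_{L^1(\Omega)}\le h(R)$, then for every $x\in\Omega$,
\begin{equation}
|\phi(x)-\phi_R(x)|\le4H^{1-\theta}\left(\frac{h(R)}{|\Omega|}\right)^{\theta}.
\end{equation}
\end{theorem}

\begin{proof}
It suffices to treat $h(R)>0$. Put $w:=\phi-\phi_R$ and define $t>0$ by $h(R)=|\Omega|Ht^{n+\alpha}$, so that the claim reads $|w(x)|\le4Ht^\alpha$. If $t\le1$, then Inequality~\eqref{eq:contract} and Lemma~\ref{lem:segment} give
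\begin{equation}\label{eq:oneline}
|w(x)|\le\E|w(Z_t)|+\E|w(Z_t)-w(Z_0)|\le\frac{h(R)}{t^n|\Omega|}+2Ht^\alpha=3Ht^\alpha .
\end{equation}
If $t>1$, then $|w(x)|\le\osc w\le4H$ by the normalization and Inequality~\eqref{eq:osc}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains both the main theorem of~\cite{turnquist} and its companion for rectangles. The constant there depends on the target through an $\alpha$-H\"older constant $C_H$ of the error, and ours through $M_p$. If $C_H$ is given, the same proof works with $C_HD^\alpha$ in place of $H$, and Lemma~\ref{lem:segment} is not needed.
\end{remark}

\begin{remark}\label{rmk:interior}
The last remark of~\cite[Section 4.4]{turnquist} leaves open whether the exponent improves to $1/(n+1)$ away from the boundary. The obstacle there is that $w$ need not vanish in a given subdomain. Inequality~\eqref{eq:oneline} uses no zero of $w$, and the improvement does hold. Suppose that $\operatorname{dist}(x,\partial\Omega)\ge d>0$. For $r\le1/2$ we have $B_{d/2}(Z_r)\subset\Omega$, so convexity and Inequality~\eqref{eq:osc} bound both gradients at $Z_r$ by $4H/d$. Therefore
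\[
|w(x)|\le\frac{h(R)}{t^n|\Omega|}+\frac{8HD}{d}\,t\qquad\text{for all }0<t\le\tfrac12 ,
\]
and we may take $t=h(R)^{1/(n+1)}$ once $h(R)$ is small.
\end{remark}

\section{Uniform Convergence Rates without an $L^1$ Hypothesis}\label{sec:direct}

In this section we use the points $Z_t$ to bound the error directly in terms of the targets. Section~\ref{sec:gap} contains two estimates on the Fenchel--Young gap. Section~\ref{sec:rates} combines them and shows that the resulting power of $R$ is optimal.

Let $\tilde\nu$ be any second target whose $p$th moment is at most $M_p$. Let $\tilde\phi$ be its potential, and put
\[
w:=\phi-\tilde\phi,\qquad \delta:=\sup_{E\text{ Borel}}|\nu(E)-\tilde\nu(E)|,\qquad W_1:=W_1(\nu,\tilde\nu).
\]
Recall that $W_1$ is the supremum of $\int g\,d(\nu-\tilde\nu)$ over $1$-Lipschitz functions $g$, see Villani~\cite[Theorem 1.14]{villani}.

\subsection{Estimating the Fenchel--Young Gap}\label{sec:gap}

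For a bounded function $u$ on $\Omega$, let $u^*(y):=\sup_{z\in\Omega}\{z\cdot y-u(z)\}$. At interior points where $\phi$ is differentiable, define
\[
G(z):=\tilde\phi(z)+\tilde\phi^*(\nabla\phi(z))-z\cdot\nabla\phi(z)\ \ge\ 0 .
\]

\begin{lemma}\label{lem:gap}
We have $\int G\,d\mu\le\min\{DW_1,\ \delta\osc w\}$.
\end{lemma}

\begin{proof}
Let $g:=\tilde\phi^*-\phi^*$. Since $\phi^*(\nabla\phi(z))=z\cdot\nabla\phi(z)-\phi(z)$, we have $G=g(\nabla\phi)-w$. Exchanging the two potentials shows that $w-g(\nabla\tilde\phi)\ge0$ almost everywhere. Hence
\[
\int G\,d\mu\le\int\bigl(g(\nabla\phi)-g(\nabla\tilde\phi)\bigr)\,d\mu=\int g\,d(\nu-\tilde\nu).
\]
The increment of either conjugate from $y'$ to $y$ lies between the minimum and the maximum of $z\cdot(y-y')$ over $z\in\Omega$. Thus $g$ is $D$-Lipschitz, which gives the first bound. The definition of the conjugates also gives $\inf w\le g\le\sup w$. The second bound follows, because the positive and negative parts of $\nu-\tilde\nu$ each have mass $\delta$.
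\end{proof}

Conversely, the gap controls the error.

\begin{lemma}\label{lem:chain}
If $n\ge2$, then $\osc w\le12H^{1-\theta}\left(\kappa^{-1}\int G\,d\mu\right)^\theta$.
\end{lemma}

\begin{proof}
It suffices to show that $\osc w\le12Ht^\alpha$ for every $t>0$ with $\kappa^{-1}\int G\,d\mu\le Ht^{n+\alpha}$. For $t>1$ this follows from Inequality~\eqref{eq:osc}. For $t\le1$, let $N:=\lfloor1/t\rfloor$, so that $1/(2t)\le N\le1/t$.

Fix $x\in\Omega$ and consider the equally spaced points $X_k:=Z_{k/N}$, which run from $X_0=x$ to $X_N=Z$. For $0<k<N$, the definition of $\tilde\phi^*$ and then the convexity of $\phi$ give, almost surely,
\begin{align*}
G(X_k)&\ge\tilde\phi(X_k)-\tilde\phi(X_{k+1})+(X_{k+1}-X_k)\cdot\nabla\phi(X_k)\\
&\ge\tilde\phi(X_k)-\tilde\phi(X_{k+1})+\phi(X_k)-\phi(X_{k-1}).
\end{align*}
The sum over $k$ telescopes, and rearranges to
\[
w(Z)-w(x)\le\sum_{k=1}^{N-1}G(X_k)+\bigl(\phi(X_N)-\phi(X_{N-1})\bigr)+\bigl(\tilde\phi(X_0)-\tilde\phi(X_1)\bigr).
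\]
By Inequality~\eqref{eq:contract}, $\E G(X_k)\le(N/k)^nHt^{n+\alpha}\le k^{-n}Ht^\alpha$, and $\sum_k k^{-n}\le2$. By Lemma~\ref{lem:segment}, each of the last two terms has mean at most $HN^{-\alpha}\le2Ht^\alpha$. Thus $\E w(Z)-w(x)\le6Ht^\alpha$. Traversing the same points in the opposite order gives the same bound for $w(x)-\E w(Z)$. Since $\E w(Z)$ does not depend on $x$, the claim follows.
\end{proof}

\subsection{Explicit Rates and Their Optimality}\label{sec:rates}

\begin{theorem}\label{thm:direct}
In every dimension $n\ge1$,
\begin{equation}\label{eq:direct}
\sup_\Omega|\phi-\tilde\phi|\le\min\left\{12H^{1-\theta}\left(\frac{DW_1}{\kappa}\right)^{\theta},\ 42H\left(\frac\delta\kappa\right)^{\frac1n-\frac1p}\right\}.
\end{equation}
In particular, the cutoff approximation satisfies
\begin{equation}\label{eq:cutoff}
\sup_\Omega|\phi-\phi_R|\le\frac{42D}{\alpha}\left(\frac{M_p}{\kappa}\right)^{1/n}R^{1-p/n}.
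\end{equation}
\end{theorem}

\begin{proof}
The normalization gives $\sup|w|\le\osc w\le4H$. Let $n\ge2$. The first bound is immediate from Lemmas~\ref{lem:gap} and~\ref{lem:chain}. The same lemmas give
\[
\osc w\le12H^{1-\theta}(\delta/\kappa)^\theta(\osc w)^\theta .
\]
Solving for $\osc w$ yields the second bound, since $\theta/(1-\theta)=\alpha/n=1/n-1/p$ and $12^{1/(1-\theta)}\le12^{3/2}<42$.

Let $n=1$. The monotone coupling is optimal for $W_1$, see~\cite[Section 2.2]{villani}, so
\[
\osc w\le\frac1m\int|\phi'-\tilde\phi'|\,d\mu=\frac{DW_1}{\kappa}.
\]
Together with $\osc w\le4H$, this gives the first bound. The second follows from H\"older's inequality in the form $W_1\le\int|y|\,d|\nu-\tilde\nu|\le2M_p^{1/p}\delta^{1-1/p}$.

Finally, for $\tilde\nu=\nu_R$ we have $\delta=1-\nu(B_R(0))\le M_pR^{-p}$ by Markov's inequality. Substituting this into the second bound gives Inequality~\eqref{eq:cutoff}.
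\end{proof}

\begin{remark}
If the tail of $\nu$ decays exponentially, as it does for log-concave measures, then the second bound in Inequality~\eqref{eq:direct} is exponentially small in $R$. Since $|\phi^*-\phi_R^*|\le\sup_\Omega|\phi-\phi_R|$, the bounds of Theorems~\ref{thm:main} and~\ref{thm:direct} also hold for the inverse potentials on all of $\R^n$.
\end{remark}

\begin{proposition}
Let $\mu$ be Lebesgue measure on $\Omega=[0,1]^n$, and let $\gamma>p/n-1$. There is an absolutely continuous $\nu$ with finite $p$th moment such that $\sup_\Omega|\phi-\phi_R|\ge(3R)^{-\gamma}/12$ for all large $R$.
\end{proposition}

\begin{proof}
Let $\beta:=\gamma/(1+\gamma)$, which lies in $(\alpha,1)$. Up to an additive constant, take the convex function
\[
\phi(x):=\tfrac12|x|^2-(x_1+\dots+x_n)^\beta
\]
on $\Omega$, and set $\nu:=(\nabla\phi)_\#\mu$. This measure has a density, because $\phi$ is smooth with $D^2\phi\ge I$ in the interior. Its $p$th moment is finite, because $|\nabla\phi(x)|\le C|x|^{\beta-1}$ and $(1-\beta)p<n$.

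The potential $\phi_R$ is $R$-Lipschitz on $\Omega$. For large $R$, let $r:=(3R)^{-1/(1-\beta)}\le1$, so that $Rr=r^\beta/3$. Comparing the points $0$ and $re_1$ gives
\[
2\sup_\Omega|\phi-\phi_R|\ge r^\beta-\tfrac12r^2-Rr\ge\tfrac16r^\beta=\tfrac16(3R)^{-\gamma}.\qedhere
\]
\end{proof}

Thus the power of $R$ in Inequality~\eqref{eq:cutoff} cannot be improved for general convex domains, and consequently neither can the power of $\delta$ in Inequality~\eqref{eq:direct}. We make no such claim for the power of $W_1$.

\section{Conclusion}\label{sec:conclusion}

We have proved Turnquist's uniform estimate by averaging over a single contracted copy of the source domain. The proof uses a change of variables, Jensen's inequality and the fundamental theorem of calculus. It applies to every compact convex domain, every source density bounded below and every $p>n$, and it also gives the exponent $1/(n+1)$ in the interior. Sampling the same contraction at equally spaced times removes the need for an $L^1$ rate altogether, and yields the rate $R^{1-p/n}$ with an exponent that is optimal on the cube.

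\end{document}
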